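\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\Hr}{\mathrm{Haar}}
\newcommand{\tr}[1]{\mathrm{Tr}\left\{#1\right\}}
\newcommand{\ot}{\overline{\mathrm{OTOC}}}
\newcommand{\OP}{\mathrm{OP}}
\newcommand{\av}[1]{\underset{#1}{\mathbb{E}}\,}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\dl}{\partial_{\theta_l}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Scrambling and gradients in quantum neural networks\\
without concentration of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Garcia, Bu and Jaffe that relates the loss gradient of a quantum neural network (QNN) to the gradient of the out-of-time-ordered correlator (OTOC). Their proof uses Levy's lemma and applies to most input states. We show that their inequality holds for every input state, even after its right-hand side is divided by 19. The reason is that the Pauli average in the loss can be summed to a difference of two density matrices, which has operator norm at most one. The exact identities in the theorem follow from the same Pauli expansion. We also obtain a smaller Lipschitz constant.
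\end{abstract}

\section{Introduction}

A quantum neural network (QNN) is usually trained by following the gradient of a loss function, and this can fail when the gradient is exponentially small \cite{McClean}. Scrambling, the spreading of initially local information, bears on training in two ways. A scrambling target is hard to learn \cite{Holmes}, and the scrambling produced by the network itself has been found numerically to track its error \cite{Shen}.

Garcia, Bu and Jaffe \cite{GBJ} made the second connection analytic. Their main result, Theorem~1 of \cite{GBJ}, expresses the gradient of the average loss through out-of-time-ordered correlators (OTOCs). It also states that, with high probability, the gradient at a random input lies within an explicit distance of this average. Their proof, which is the only earlier one we know, evaluates the average with tensor diagrams and a twirl on two copies of the system. It then differentiates the gradient with respect to the real coordinates of the input, bounds the result by OTOCs through further diagrams, and applies Levy's lemma.

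In this work, we prove the whole theorem by expanding operators in the Pauli basis. The loss is an average over the Pauli observables of an output system of dimension $d_C$. In \cite{GBJ}, these observables are estimated one at a time. We sum over them before taking any norm, and find that the gradient at every input is at most $4/d_C$ times the norm of the gate's generator. This is already smaller than the deviation that the theorem allows. The inequality therefore needs neither a Lipschitz estimate nor concentration of measure.

The new step is this uniform bound together with its comparison to the bound of \cite{GBJ}. The other ingredients are known. Writing a gradient as a commutator is standard \cite{McClean,GBJ}. Hosur, Qi, Roberts and Yoshida \cite{Hosur} related the Pauli-averaged OTOC to a R\'enyi entropy and noted the lower bound on it that we use. Styliaris, Anand and Zanardi \cite[Theorem~8]{SAZ} related an averaged OTOC to the mean output purity of a reduced channel. Our computation of the average loss follows the method of Wallman, Granade, Harper and Flammia \cite[Proposition~1]{Wallman}, who expressed a mean purity through a block of the channel's transfer matrix. We prove the versions of these facts that we need. The complete proof of the theorem is in Appendices~\ref{App:Prop} and~\ref{App:Thm}.

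\subsection{Background on scrambling}

Consider $N$ qubits, divided into systems $A,B$ at the input and into systems $C,D$ at the output, with $A$ nonempty. The dimensions satisfy $d_Ad_B=d_Cd_D=d_{\mathrm{tot}}=2^N$, and we write $\langle X\rangle=\tr{X}/d_{\mathrm{tot}}$. An operator on a subsystem is extended by the identity when necessary.

By a Pauli string we mean a tensor product of the matrices $I,\sigma_x,\sigma_y,\sigma_z$. The symbols $O_A,O_C,O_D$ denote strings on the indicated systems. Averages over strings are uniform and include the identity. For unitaries $U,U'$ on $N$ qubits, the optimization correlator and the OTOC of \cite{GBJ} are
\begin{equation}\label{Eq:OP}
\OP(U,U')=\av{O_A}\av{O_D}\langle UO_AU^\dagger\,O_D\,U'O_AU'^\dagger\,O_D\rangle,
\qquad \ot(U)=\OP(U,U).
\end{equation}

We use three basic properties of the $m^2$ strings on a system of dimension $m$.
\begin{enumerate}
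\item[(P1)] They satisfy $\tr{PP'}=m\,\delta_{P,P'}$, so every operator has the expansion $X=\frac1m\sum_P\tr{XP}P$.
\item[(P2)] A string $P\neq I$ commutes with half of the strings and anticommutes with the other half.
\item[(P3)] The strings $P\neq I$ are unitarily conjugate, since each has eigenvalues $\pm1$ with equal multiplicity.
\end{enumerate}

\section{Preliminaries}

We keep the setting of \cite{GBJ}. The network is the circuit
\begin{equation}
U=U(\boldsymbol\theta)=e^{-i\theta_nV_n}W_n\cdots e^{-i\theta_1V_1}W_1,
\end{equation}
with fixed Hermitian generators $V_l$ and fixed unitaries $W_l$. It is trained to reproduce a target unitary $U_S$. A data point $d$ is a unit vector $\ket{\psi_{d,A}}$ on $A$, which enters the circuit as
\begin{equation}
\rho_d=\rho_{d,A}\otimes\rho_B,\qquad
\rho_{d,A}=\ket{\psi_{d,A}}\bra{\psi_{d,A}},\qquad \rho_B=I_B/d_B.
\end{equation}
For each string $O_C$, the output of the network and its target value are
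\begin{equation}
\tilde y_d=\tr{U\rho_dU^\dagger O_C},\qquad y_d=\tr{U_S\rho_dU_S^\dagger O_C}.
\end{equation}
The loss function, the true error, and the true error for a maximally scrambling target are, respectively,
\begin{equation}
L_d=\av{O_C}(\tilde y_d-y_d)^2,\qquad L=\av{d}L_d,\qquad
L_{\mathrm{scram}}=\int_{\Hr}dU_S\,L.
\end{equation}
Here $\mathbb{E}_d$ is the Haar average over $\ket{\psi_{d,A}}$. The last integral is taken with $U$ fixed, which is the assumption that the network is untrained.

The theorem of \cite{GBJ} is stated with the quantities
\begin{align}
G&=\frac{d_A^2}{(d_A+1)d_C^2},&
L_+&=G\left[\sqrt{\ot(U)}+\sqrt{\ot(U_S)}\right]^2,\label{Eq:GL}\\
f(\epsilon)&=\sqrt{\frac{9\pi^3}{2d_A}\ln\frac2\epsilon},&
\eta_g&=8\norm{V_l}_\infty\left(\sqrt{d_A(d_A+1)L_+}+2\right),\label{Eq:feta}
\end{align}
where $0<\epsilon\leq1$ is the permitted failure probability and $\norm{\cdot}_\infty$ is the operator norm.

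\section{Main results}

The correlators and the true error can be read from one matrix. For a unitary $U$, let $T_U$ be the real matrix with entries
\begin{equation}\label{Eq:T}
(T_U)_{O_C,O_A}=\langle UO_AU^\dagger O_C\rangle.
\end{equation}
Its rows are indexed by all strings $O_C$, and its columns by the strings $O_A\neq I$.

\begin{prop}\label{Prop:T}
For all unitaries $U$ and $U'$,
\begin{equation}\label{Eq:OPT}
\OP(U,U')=\frac{1+\tr{T_U^{\mathsf T}T_{U'}}}{d_A^2}.
\end{equation}
The true error is a multiple of a squared Hilbert-Schmidt distance:
\begin{equation}\label{Eq:LT}
L=\frac{\norm{T_U-T_{U_S}}_{\mathrm{HS}}^2}{(d_A+1)d_C^2}
=G\Big[\ot(U)+\ot(U_S)-2\,\OP(U,U_S)\Big].
\end{equation}
\end{prop}

The proof is in Appendix~\ref{App:Prop}. The last expression for $L$ was first obtained in \cite[Proposition~1]{GBJ}.

\subsection{Error bounds}

In \cite{GBJ}, $L_+$ serves as an upper bound on the true error, and both $L_+$ and $\eta_g$ decrease with the OTOCs. We need to know how far they can decrease.

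\begin{corollary}\label{Cor:Floor}
For all $U$ and $U_S$,
\begin{equation}\label{Eq:Floor}
L_+\geq\frac{4}{(d_A+1)d_C^2},\qquad
\eta_g\geq\frac{16\norm{V_l}_\infty}{d_C}\left(\sqrt{d_A}+d_C\right).
\end{equation}
\end{corollary}

Indeed, Eq.~\eqref{Eq:OPT} with $U'=U$ shows that the OTOC of any unitary is at least $1/d_A^2$. Substituting this into Eqs.~\eqref{Eq:GL} and~\eqref{Eq:feta} gives the two inequalities.

\subsection{Gradient of loss function}

We can now state the theorem of \cite{GBJ} in a form with no exceptional inputs. It is proved in Appendix~\ref{App:Thm}.

\begin{theorem}\label{Thm}
For every input state $\ket{\psi_{d,A}}$ and every $0<\epsilon\leq1$,
\begin{equation}\label{Eq:Main}
\abs{\dl L_d-\dl L}\leq\frac{8\norm{V_l}_\infty}{d_C}\leq\frac{1}{19}\,\eta_gf(\epsilon).
\end{equation}
The gradients of the averaged errors are
\begin{align}
\dl L&=G\Big[\dl\ot(U(\boldsymbol\theta))-2\,\dl\OP(U(\boldsymbol\theta),U_S)\Big],\label{Eq:GradL}\\
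\dl L_{\mathrm{scram}}&=G\,\dl\ot(U(\boldsymbol\theta)).\label{Eq:GradScram}
\end{align}
Moreover, the map $\ket{\psi_{d,A}}\mapsto\dl L_d$ is Lipschitz in the Euclidean norm, with constant $16\norm{V_l}_\infty/d_C\leq\eta_g$.
\end{theorem}

Theorem~1 of \cite{GBJ} asserts Eqs.~\eqref{Eq:GradL} and~\eqref{Eq:GradScram}, together with the bound $\abs{\dl L_d-\dl L}\leq\eta_gf(\epsilon)$ with probability at least $1-\epsilon$ for a Haar random input. It also describes $\eta_g$ as a Lipschitz constant. Theorem~\ref{Thm} contains all of these assertions, in all dimensions. Its Lipschitz statement is not used in proving the others.

Although the theorem does not need Levy's lemma, the lemma can be applied afterwards to get more. In the form of \cite[Lemma~3]{PSW}, it says that a real function with Lipschitz constant $\eta$ on the unit sphere of $\mathbb{C}^{d_A}$ deviates from its mean by $\delta$ or more with probability at most $2\exp(-2d_A\delta^2/(9\pi^3\eta^2))$. With our Lipschitz constant and Corollary~\ref{Cor:Floor}, a Haar random input satisfies
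\begin{equation}\label{Eq:Levy}
\abs{\dl L_d-\dl L}\leq\frac{16\norm{V_l}_\infty}{d_C}f(\epsilon)
\leq\frac{\eta_gf(\epsilon)}{\sqrt{d_A}+d_C}
\end{equation}
with probability at least $1-\epsilon$.

\section{An exact example}

A single gate shows that the scale $1/d_C$ in Ineq.~\eqref{Eq:Main} is correct. Let $C=A$, $D=B$, $U_S=I$ and $U=e^{-i\theta P}$, where $P\neq I$ is a string on $A$. Put $r_P=\bra{\psi_{d,A}}P\ket{\psi_{d,A}}$. By (P1),
\begin{equation}
L_d=\frac{1}{d_C}\norm{e^{-i\theta P}\rho_{d,A}e^{i\theta P}-\rho_{d,A}}_{\mathrm{HS}}^2
=\frac{2}{d_C}(1-r_P^2)\sin^2\theta.
\end{equation}
The mean of $r_P^2$ is $1/(d_A+1)$; see Eq.~\eqref{Eq:Cov}. If $\theta=\pi/4$ and the input is an eigenvector of $P$, then
\begin{equation}
\abs{\partial_\theta L_d-\partial_\theta L}=\frac{2}{d_C}\cdot\frac{d_A}{d_A+1}\geq\frac{4}{3d_C}.
\end{equation}
The first inequality in \eqref{Eq:Main} is thus attained within a factor of six.

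\section{Discussion}

The two parts of the theorem of Garcia, Bu and Jaffe have different origins. The identities hold because the correlators are inner products of transfer matrices, up to constants, and the true error is the corresponding squared distance. This is where scrambling enters. The deviation inequality follows from a stronger bound in which no OTOC appears, so the decrease of $\eta_g$ under scrambling does not by itself show that scrambling concentrates the gradient.

The factor $1/d_C$ comes from the average over all strings on $C$, which is part of the definition of the loss in \cite{GBJ}. Our argument does not give this factor for a loss built from a few observables. It would be interesting to find sharp OTOC bounds on the gradient fluctuations of such losses.

\appendix

\section{Proof of Proposition~\ref{Prop:T}}\label{App:Prop}

\subsection{Computing the correlator}

Expand an operator $X$ on $CD$ in the strings $O_C\otimes O_D'$. By (P2), conjugating by $O_D$ and averaging removes each term with $O_D'\neq I$ and preserves the others. Thus
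\begin{equation}
\av{O_D}O_DXO_D=\sum_{O_C}\langle XO_C\rangle\,O_C.
\end{equation}
Taking $X=U'O_AU'^\dagger$ in Eq.~\eqref{Eq:OP} gives
\begin{equation}
\OP(U,U')=\frac{1}{d_A^2}\sum_{O_A,O_C}
\langle UO_AU^\dagger O_C\rangle\,\langle U'O_AU'^\dagger O_C\rangle.
\end{equation}
The terms with $O_A=I$ sum to $\sum_{O_C}\langle O_C\rangle^2=1$, and the rest sum to $\tr{T_U^{\mathsf T}T_{U'}}$. This is Eq.~\eqref{Eq:OPT}.

\subsection{Computing the true error}

Let $r$ be the real vector with entries $r_P=\bra{\psi_{d,A}}P\ket{\psi_{d,A}}$, indexed by the strings $P\neq I$ on $A$. By (P1) and the purity of $\rho_{d,A}$,
\begin{equation}\label{Eq:Bloch}
\rho_d=\frac{1}{d_{\mathrm{tot}}}\Big(I+\sum_{P\neq I}r_PP\Big),
\qquad \sum_{P\neq I}r_P^2=d_A-1.
\end{equation}
The identity term cancels in $\tilde y_d-y_d$, which is therefore the $O_C$ entry of $(T_U-T_{U_S})r$. Hence
\begin{equation}\label{Eq:LdT}
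L_d=\frac{1}{d_C^2}\norm{(T_U-T_{U_S})\,r}_2^2.
\end{equation}

The second moments of $r$ are fixed by symmetry. If $P\neq P'$, then $PP'$ is a phase times a non-identity string. By (P2), some string $R$ anticommutes with $PP'$, and hence with exactly one of $P$ and $P'$. The substitution $\ket{\psi_{d,A}}\to R\ket{\psi_{d,A}}$ preserves the Haar measure and reverses the sign of $r_Pr_{P'}$, so this product has mean zero. By (P3), the $d_A^2-1$ variables $r_P^2$ have equal means, and their sum is given in Eq.~\eqref{Eq:Bloch}. Therefore
\begin{equation}\label{Eq:Cov}
\av{d}r_Pr_{P'}=\frac{\delta_{P,P'}}{d_A+1}.
\end{equation}
Averaging Eq.~\eqref{Eq:LdT} now gives the first equality in Eq.~\eqref{Eq:LT}. For the second, expand the square and apply Eq.~\eqref{Eq:OPT} to each of the three terms; the additive constants cancel. \qed

\section{Proof of Theorem~\ref{Thm}}\label{App:Thm}

\subsection{Uniform bound}

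Let $U_+$ be the product of the layers after layer $l$, and set $H=U_+V_lU_+^\dagger$. Then $\norm{H}_\infty=\norm{V_l}_\infty$ and $\dl U=-iHU$, so
\begin{equation}\label{Eq:dy}
\dl\tilde y_d=i\,\tr{U\rho_dU^\dagger[H,O_C]}.
\end{equation}
Let $\Delta$ be the difference of the two output states on $C$,
\begin{equation}\label{Eq:Delta}
\Delta=\mathrm{Tr}_D\{U\rho_dU^\dagger\}-\mathrm{Tr}_D\{U_S\rho_dU_S^\dagger\}.
\end{equation}
Both states lie between $0$ and $I_C$, so $\norm{\Delta}_\infty\leq1$. Since $\tilde y_d-y_d=\mathrm{Tr}_C\{\Delta O_C\}$, the expansion (P1) of $\Delta$ reads
\begin{equation}\label{Eq:Resum}
\av{O_C}(\tilde y_d-y_d)\,O_C=\frac{\Delta}{d_C}.
\end{equation}
The right-hand side of Eq.~\eqref{Eq:dy} is linear in $O_C$, so we can perform the average inside the commutator:
\begin{equation}\label{Eq:Key}
\dl L_d=2\av{O_C}(\tilde y_d-y_d)\,\dl\tilde y_d
=\frac{2i}{d_C}\tr{U\rho_dU^\dagger[H,\Delta\otimes I_D]}.
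\end{equation}
Here $U\rho_dU^\dagger$ is a state and the commutator has norm at most $2\norm{V_l}_\infty$. Consequently, for every input,
\begin{equation}\label{Eq:Uniform}
\abs{\dl L_d}\leq\frac{4\norm{V_l}_\infty}{d_C}.
\end{equation}
The loss is smooth and the input sphere is compact, so $\dl L=\mathbb{E}_d\,\dl L_d$ obeys the same bound. The triangle inequality gives the first inequality in \eqref{Eq:Main}.

For the second, Corollary~\ref{Cor:Floor} and $\epsilon\leq1$ give
\begin{equation}
\eta_gf(\epsilon)\geq\frac{16\norm{V_l}_\infty}{d_C}\sqrt{\frac{9\pi^3}{2}\ln2}
\geq19\cdot\frac{8\norm{V_l}_\infty}{d_C},
\end{equation}
because $\frac92\pi^3\ln2>96>(19/2)^2$.

\subsection{Averaged gradients}

Differentiating Eq.~\eqref{Eq:LT} gives Eq.~\eqref{Eq:GradL}, since $U_S$ does not depend on $\boldsymbol\theta$.

Given $O_A\neq I$, choose a string $R$ that anticommutes with it. The substitution $U_S\to U_SR$ preserves the Haar measure and reverses the sign of column $O_A$ of $T_{U_S}$. Thus $T_{U_S}$ has mean zero, and by Eq.~\eqref{Eq:OPT} the mean of $\OP(U,U_S)$ is $1/d_A^2$ for each fixed $U$. Eq.~\eqref{Eq:LT} then shows that $L_{\mathrm{scram}}-G\,\ot(U)$ is independent of $\boldsymbol\theta$, which gives Eq.~\eqref{Eq:GradScram}.

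\subsection{Lipschitz constant}

The input $\rho_{d,A}$ enters the right-hand side of Eq.~\eqref{Eq:Key} twice, once through $U\rho_dU^\dagger$ and once through $\Delta$. Replacing it by $X$ in the first place and by $Y$ in the second defines a bilinear form $b(X,Y)$ with $\dl L_d=b(\rho_{d,A},\rho_{d,A})$. If $X$ and $Y$ are states, the first factor is still a state and $\Delta$ is still a difference of states. Hence $\abs{b(X,Y)}\leq4\norm{V_l}_\infty/d_C$, as in Ineq.~\eqref{Eq:Uniform}.

Take pure states $\rho=\ket{\psi}\bra{\psi}$ and $\rho'=\ket{\psi'}\bra{\psi'}$ on $A$. Their difference is Hermitian, traceless and of rank at most two, so $\rho-\rho'=t(\pi_+-\pi_-)$ with orthogonal pure states $\pi_\pm$ and $t\geq0$. Taking the trace of the square gives
\begin{equation}
t^2=1-\abs{\langle\psi|\psi'\rangle}^2
\leq2-2\abs{\langle\psi|\psi'\rangle}
\leq\norm{\ket{\psi}-\ket{\psi'}}_2^2.
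\end{equation}
By bilinearity,
\begin{equation}
\abs{b(\rho,\rho)-b(\rho',\rho')}
=t\abs{b(\pi_+-\pi_-,\rho)+b(\rho',\pi_+-\pi_-)}
\leq\frac{16\norm{V_l}_\infty}{d_C}\norm{\ket{\psi}-\ket{\psi'}}_2.
\end{equation}
This constant is at most $\eta_g$ by Corollary~\ref{Cor:Floor}. \qed

\end{document}
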